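# HOW MANY STATES DOES A SPARSITY PRESERVING REGULARIZATION NEED? AN EXACT BOUND FOR INDEFINITE QUADRATIC PROGRAMS IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indefinite reduced Hessian is commonly regularized by mirroring or projecting its eigenvalues. In optimal control, these operations destroy the stagewise structure of the quadratic program (QP). We determine how well a structured QP can imitate them if it may use additional states. Let the original QP have $n_x$ states and a reduced Hessian of norm at most one, and let $\epsilon$ be the floor imposed on the eigenvalues. For mirroring, the smallest relative condition number that can be guaranteed with $n\,n_x$ states in total equals an explicit constant $D_n(\epsilon)$ of Zolotarev, of order $\epsilon^{-1/n}$. This equality holds whenever $D_n(\epsilon)\ge\sqrt2$, and for all $n$ if eigenvalues in $(-\epsilon,\epsilon)$ are excluded. In particular, without additional states no method has a better worst case than the identity matrix. The optimum is attained by a convex QP that is built and solved in time linear in the horizon length. To guarantee a fixed relative condition number $d>2$ as $\epsilon\to0$, the necessary and sufficient number of states is of order $n_x\log(1/\epsilon)$ for mirroring and $n_x\log^2(1/\epsilon)$ for projection.

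**Key words.** regularization, SQP, optimal control, lower bounds, rational approximation

**AMS subject classifications.** 49M37, 90C20, 90C55, 41A20

## 1. Introduction.

Sequential quadratic programming (SQP) reduces a nonlinear optimal control problem (OCP) to a series of QPs whose variables are grouped into stages. Such a QP can be condensed, which gives a dense problem on the null space of the dynamic constraints. It can also be passed to a structure-exploiting solver, whose effort grows linearly with the horizon length. With exact second derivatives the QP may be nonconvex, and it then has to be regularized.

After condensing, one can act directly on the eigenvalues of the reduced Hessian. *Mirroring* replaces an eigenvalue $t$ by $\max(|t|,\epsilon)$, and *projection* replaces it by $\max(t,\epsilon)$; see [10, section 3.4]. Both leave the Newton step unchanged in all eigendirections with curvature at least $\epsilon$. Mirroring also underlies methods that leave saddle points quickly [11], as well as preconditioners for indefinite linear systems [12].

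For structured solvers, Verschueren, Zanon, Quirynen, and Diehl [13] showed that the structure costs nothing if the reduced Hessian is positive definite. Moving cost between stages then makes every Hessian block positive definite and leaves the reduced Hessian unchanged. Na and Anitescu [8] gave an explicit range for the parameter of this *convexification* and, under controllability, bounds that are uniform in the horizon. For an indefinite reduced Hessian, [13, section 5] proposes a heuristic that modifies blocks during a backward sweep. This leaves open whether a better structured method could match what is available after condensing.

The closest results that we know come from the study of matrix functions. Kressner and Šušnjara [7] used Zolotarev's rational approximation of the sign function [1] to bound from above the numerical ranks of off-diagonal blocks in spectral projectors of banded matrices. Such bounds do not exclude better structured approximations. A regularized Hessian need not be a function of the original one, and it may vary from stage to stage in any way.

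The main contribution of this paper is an exact answer for mirroring. We allow the regularized QP to have additional states and arbitrarily many additional controls. Its quality is measured by the *distortion*, the condition number of its effective Hessian relative to the target. For reduced Hessians of norm at most one, we prove the following.

(a) With $n\,n_x$ states in total, the best worst-case distortion for mirroring is Zolotarev's constant $D_n(\epsilon)$, provided that $D_n(\epsilon)\ge\sqrt2$ or that eigenvalues in $(-\epsilon,\epsilon)$ are excluded. Up to $n_x-1$ further states do not improve it. Since $D_1(\epsilon)=1/\epsilon$, no method that keeps the original states and dynamics improves on the identity matrix in the worst case.

(b) A related bound holds for the decrease in the true quadratic objective. Obtaining a fixed fraction of the decrease of the mirrored step, with full steps and one model for all gradients, requires of the order of $n_x\log(1/\epsilon)$ states.

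(c) Projection is harder. A fixed distortion $d>2$ takes $\Theta(n_x\log^2(1/\epsilon))$ states.

The lower bounds already hold for a controllable, time-invariant system with one input and time-varying costs. They concern a single QP and make no claim about SQP iteration counts.

Section 2 defines the class of regularizations. Section 3 constructs the optimal one, and section 4 proves the matching lower bound. Section 5 treats projection. Section 6 evaluates the bound numerically, and section 7 concludes.

## 2. Problem formulation.

**Definition 2.1** (QP with OCP structure). *Let $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. Put $w_k=(x_k,u_k)$ for $k<N$, $w_N=x_N$, and $w=(w_0,\dots,w_N)$. For symmetric $H=\operatorname{diag}(H_0,\dots,H_N)$, we consider*

$$\underset{w}{\text{minimize}}\quad \tfrac12w^\top Hw+h^\top w\qquad\text{subject to}\quad x_0=0,\quad x_{k+1}=A_kx_k+B_ku_k.\tag{1}$$

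*We write the constraints as $Gw=0$, with block rows $-x_0$ and $A_kx_k+B_ku_k-x_{k+1}$. Let $Z$ be an orthonormal basis of the null space of $G$. The reduced Hessian and gradient are $T=Z^\top HZ$ and $g=Z^\top h$. The QP is* normalized *if $\|T\|_2\le1$. It has* gap $\epsilon$ *if $T$ has no eigenvalue in $(-\epsilon,\epsilon)$.*

The matrix $G$ has full row rank. Affine terms in the constraints are removed by subtracting a feasible trajectory, and dividing the cost by $\max_k\|H_k\|_2$ normalizes the QP. For $\epsilon\in(0,1)$, our targets are the matrices $f_{\rm mir}(T)$ and $f_{\rm proj}(T)$, where

$$f_{\rm mir}(t)=\max(|t|,\epsilon),\qquad f_{\rm proj}(t)=\max(t,\epsilon).$$

**Definition 2.2** (structured model). *A structured model of* (1) *with $s$ additional states consists of*

- *states $z_k\in\mathbb R^s$ and controls $v_k$ of any finite dimension,*
- *dynamics in which $z_0=0$ and $z_{k+1}$ is a linear function of $(w_k,z_k,v_k)$,*
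- *quadratic forms $q_k(w_k,z_k,v_k)$ for $k<N$, and $q_N(w_N,z_N)$.*

*We require that for some $M\succ0$ and every $w=Zy$,*

$$\min_{z,v}\ \sum_{k=0}^Nq_k=y^\top My,\tag{2}$$

*where the minimum is subject to the dynamics of $z$. We call $M$ the* model Hessian.

Minimizing $\frac12\sum_kq_k+h^\top w$ is again a QP of the form (1), with states $(x_k,z_k)$ and controls $(u_k,v_k)$. Its solution has $w=-ZM^{-1}g$. Stagewise inequalities on $w$ can be added without changing the structure. The model may depend on all of $H$ and $G$ in an arbitrary way. Levenberg–Marquardt shifts, blockwise mirroring or projection, and Algorithm 6 of [13] all produce models with $s=0$.

**Definition 2.3** (distortion). *For $M,F\succ0$, let*

$$\operatorname{dist}(M,F)=\frac{\lambda_{\max}(F^{-1}M)}{\lambda_{\min}(F^{-1}M)}.$$

*For fixed $n_x$ and $\epsilon$, define*

$$\Delta^{\rm mir}_s=\sup_{\rm QP}\ \inf_M\ \operatorname{dist}(M,f_{\rm mir}(T)).\tag{3}$$

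*The supremum is over normalized QPs with $n_x$ states and any $N$ and $n_u$. The infimum is over structured models with $s$ additional states. We define $\Delta_s^{\rm proj}$ in the same way.*

Thus $\operatorname{dist}(M,F)\le d$ means that a multiple of $M$ lies between $F$ and $dF$. If the distortion equals $d$, then after optimal scaling of $M$, the largest relative error of $M^{-1}g$ as an approximation of $F^{-1}g$ is $(d-1)/(d+1)$, in the norm induced by $F$.

## 3. Structured models of the mirrored Hessian.

We first approximate $|t|$ by a rational function and then realize this function as an OCP.

### 3.1. Zolotarev's function.

Let $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\phi)^{-1/2}\,d\phi$ and

$$\mu(k)=\frac\pi2\,\frac{K(\sqrt{1-k^2})}{K(k)}.$$

The function $\mu$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$. It satisfies [2, Chapter 5]

$$\log\frac1k<\mu(k)<\log\frac4k,\qquad \mu(k)\,\mu\Big(\frac{1-k}{1+k}\Big)=\frac{\pi^2}2.\tag{4}$$

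**Definition 3.1.** *For $n\ge1$, the number $D_n(\epsilon)>1$ is determined by $\mu(1/D_n(\epsilon))=\mu(\epsilon)/n$.*

For example, $D_1=1/\epsilon$ and $D_2=(1+\epsilon)/(2\sqrt\epsilon)$. With $D=D_n(\epsilon)$, the relations (4) give

$$\tfrac14\,\epsilon^{-1/n}<D<(4/\epsilon)^{1/n},\tag{5}$$

$$\exp\Big(-\frac{\pi^2n}{2\mu(\epsilon)}\Big)<\frac{D-1}{D+1}<4\exp\Big(-\frac{\pi^2n}{2\mu(\epsilon)}\Big).\tag{6}$$

The following result is classical; see [1, sections 50–51] or [5, section 2].

**Theorem 3.2** (Zolotarev). *Let $D=D_n(\epsilon)$. There are $c>0$ and $0<c_1<\dots<c_{n-1}$ such that*

$$S(t)=c\,t\,\frac{\prod_{j\text{ even}}(t^2+c_j)}{\prod_{j\text{ odd}}(t^2+c_j)}\qquad(1\le j\le n-1)$$

*satisfies $1/D\le S\le1$ on $[\epsilon,1]$. There are points $\epsilon=t_0<t_1<\dots<t_n=1$ with $S(t_j)=1/D$ for even $j$ and $S(t_j)=1$ for odd $j$. Moreover, $S'(0)=K(1/D)/(\epsilon DK(\epsilon))$.*

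The last identity follows by differentiating the parametrization $S(\epsilon\operatorname{sn}(u,\epsilon))=D^{-1}\operatorname{sn}\big(uK(1/D)/K(\epsilon),1/D\big)$ at $u=0$.

**Lemma 3.3.** *The function $r(t)=t/S(t)$ has the form*

$$r(t)=\alpha+\beta t^2+\sum_{j\text{ even}}\gamma_j\frac{t^2}{t^2+c_j},\tag{7}$$

*with $\alpha\ge\epsilon\sqrt{D^2-1}$ and $\gamma_j>0$. Here $\beta>0$ for even $n$ and $\beta=0$ for odd $n$. Furthermore,*

$$|t|\le r(t)\le D|t|\quad(\epsilon\le|t|\le1),\qquad \alpha\le r(t)\le D\epsilon\quad(|t|\le\epsilon).\tag{8}$$

*Proof.* As a function of $t^2$, the quotient $r(t)/t^2$ has simple poles $0,-c_2,-c_4,\dots$ and zeros $-c_1,-c_3,\dots$. These interlace, so all residues are positive. The limit at infinity is $1/c$ for even $n$ and zero for odd $n$. This gives (7).

Next, $\alpha=1/S'(0)=\epsilon DK(\epsilon)/K(1/D)$. The bound on $\alpha$ follows from $K(\epsilon)\ge\pi/2$ and $K(1/D)\le(\pi/2)(1-D^{-2})^{-1/2}$.

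The first part of (8) restates the bounds on $S$. The second holds because $r$ is nondecreasing in $|t|$ and $r(\epsilon)=D\epsilon$. ∎

### 3.2. Realizing rational functions with additional states.

We use the convexification of [13] in the following form.

**Theorem 3.4** ([13, Lemma 3.7 and Theorem 3.10]). *If a QP of the form* (1) *has $Z^\top HZ\succ0$, then there is $\widetilde H\succ0$ with the block structure of $H$ such that $Z^\top\widetilde HZ=Z^\top HZ$.*

Replacing partial fractions of a matrix by auxiliary unknowns is a familiar device, for instance in lattice field theory [9]. The next lemma gives a version that is a convex OCP and does not require $Z$ or $T$ to be formed.

**Lemma 3.5.** *Let*

$$\varphi(t)=\alpha+\theta t+\beta t^2+\sum_{i=1}^m\gamma_i\frac{t^2}{t^2+p_i},\qquad\beta\ge0,\quad\gamma_i,p_i>0,$$

*and assume $\varphi(T)\succ0$. Then $\varphi(T)$ is the Hessian of a structured model with $2m\,n_x$ additional states if $\beta=0$, and with $(2m+1)n_x$ additional states otherwise. All forms $q_k$ can be chosen positive definite.*

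*Proof.* Introduce trajectories $w^i$ with $Gw^i=0$, for $i=1,\dots,m$, and free vectors $\lambda^0,\dots,\lambda^m$. Omit $\lambda^0$ if $\beta=0$. Consider

$$\begin{aligned}&\alpha\|w\|^2+\theta\,w^\top Hw+\beta\|Hw+G^\top\lambda^0\|^2\\&\qquad+\sum_{i=1}^m\gamma_i\Big(\|w-w^i\|^2+\frac1{p_i}\|Hw^i+G^\top\lambda^i\|^2\Big).\end{aligned}\tag{9}$$

The range of $G^\top$ is the orthogonal complement of the range of $Z$. Hence $\min_\lambda\|HZy+G^\top\lambda\|^2=\|Ty\|^2$. Diagonalizing $T$ shows that

$$\min_{y'}\ \|y-y'\|^2+p^{-1}\|Ty'\|^2=y^\top T^2(T^2+pI)^{-1}y.$$

For $w=Zy$, the minimum of (9) over the auxiliary variables is therefore $y^\top\varphi(T)y$.

We now count states. The block of $Hw+G^\top\lambda$ at a stage $k<N$ is

$$H_kw_k+\begin{bmatrix}A_k^\top\lambda_{k+1}-\lambda_k\\B_k^\top\lambda_{k+1}\end{bmatrix},$$

and the last block is $H_Nx_N-\lambda_N$. The variable $\lambda_0$ occurs only in the first $n_x$ rows, so minimizing over it deletes these rows. Each $\lambda_{k+1}$ can be chosen as a control at stage $k$ and stored as a state at stage $k+1$. Thus each $\lambda^i$ requires $n_x$ states. So does each trajectory $w^i$.

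Finally, (9) is strictly convex in the auxiliary variables, because $G$ has full row rank. Its Schur complement with respect to them is $\varphi(T)\succ0$. The enlarged QP therefore has a positive definite reduced Hessian. Theorem 3.4 makes all its stage costs positive definite without changing the cost of any feasible trajectory. ∎

### 3.3. The regularization algorithm.

Combining the two lemmas gives Algorithm 1.

---

**Algorithm 1.** Structured mirroring with $n\,n_x$ states.

**Input:** normalized QP (1), $\epsilon$, $n$

**Output:** structured model with $(n-1)n_x$ additional states

1. Compute the coefficients in (7). They depend only on $\epsilon$ and $n$.
2. Unless the QP is known to have gap $\epsilon$, replace $\alpha$ by $\max(\alpha,\epsilon)$.
3. Form (9) with $\theta=0$ and one auxiliary trajectory for each term of the sum in (7).
4. If the solver requires positive definite blocks, apply the convexification of [13].

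---

The enlarged QP has at most $n(n_x+n_u)$ controls per stage and a positive definite reduced Hessian. Forming it and solving it by a Riccati recursion takes $\mathcal O(Nn^3(n_x+n_u)^3)$ arithmetic operations.

**Theorem 3.6.** *Let $D=D_n(\epsilon)$ and $F=f_{\rm mir}(T)$. If $D\ge\sqrt2$, or if the QP is known to have gap $\epsilon$, then Algorithm* 1 *yields $F\preceq M\preceq DF$. In the remaining case it yields $F\preceq M\preceq2F$.*

*Proof.* For a QP with gap $\epsilon$, use the first part of (8). If $\alpha\ge\epsilon$, then (8) gives $f_{\rm mir}\le r\le Df_{\rm mir}$ on all of $[-1,1]$. By Lemma 3.3, this covers $D\ge\sqrt2$. If $\alpha<\epsilon$, then

$$f_{\rm mir}\le r+\epsilon-\alpha\le\big(D+1-\sqrt{D^2-1}\big)f_{\rm mir}\le2f_{\rm mir}.\qquad∎$$

## 4. A matching lower bound.

We construct a QP with many pairs of trajectories, one early and one late in the horizon. The mirrored Hessian assigns very different costs to the sum and the difference of each pair. A model with few additional states must assign equal costs to the sum and the difference of at least one pair.

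### 4.1. Coupling between stages.

For a stage $k$, let

$$\mathcal Y_k^-=\{y:(Zy)_j=0\text{ for all }j\ge k\},\qquad\mathcal Y_k^+=\{y:(Zy)_j=0\text{ for all }j<k\}.$$

The following lemma is a variant of the standard relation between state dimension and the rank of off-diagonal blocks [4].

**Lemma 4.1.** *For a structured model with $s$ additional states, there is a linear map $\Lambda:\mathcal Y_k^+\to\mathbb R^s$ such that $\Lambda y_+=0$ implies $y_-^\top My_+=0$ for all $y_-\in\mathcal Y_k^-$.*

*Proof.* Let $y=y_-+y_+$. The state $z_k$ and the costs of the stages before $k$ depend only on $y_-$ and $v_0,\dots,v_{k-1}$. The values of $z_k$ obtained in this way form a subspace $\mathcal V\subseteq\mathbb R^s$.

The remaining cost is a quadratic form in $y_+$, $z_k$, and $v_k,\dots,v_{N-1}$. For $z_k\in\mathcal V$, its infimum over these controls is finite by (2). The infimum is thus a quadratic form on $\mathcal Y_k^+\times\mathcal V$, which we write as

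$$V_1(y_+)+2z_k^\top\Lambda y_++V_2(z_k).$$

If $\Lambda y_+=0$, then (2) takes the same value at $y_-+y_+$ and at $y_--y_+$. Hence $y_-^\top My_+=0$. ∎

### 4.2. An extremal tridiagonal matrix.

For a symmetric matrix $F$, we write $F[y]=y^\top Fy$ and $|F|=(F^2)^{1/2}$.

We need a classical inverse eigenvalue theorem [3]. Given $\xi_0<\xi_1<\dots<\xi_{2n}$, there is a symmetric tridiagonal matrix with eigenvalues $\xi_0,\xi_2,\dots,\xi_{2n}$ whose leading $n\times n$ submatrix has eigenvalues $\xi_1,\xi_3,\dots,\xi_{2n-1}$.

The next proof also uses the known fact that the reciprocal of Zolotarev's function equioscillates at the same points; see, e.g., [6]. Each of the two functions supplies about half of the required directions, and together they supply all of them.

**Lemma 4.2.** *Let $n\ge1$ and $D=D_n(\epsilon)$. There are a symmetric tridiagonal matrix $T_n$ of order $2n+1$, with eigenvalues $t_0,\pm t_1,\dots,\pm t_n$, and an invertible $\Phi\in\mathbb R^{n\times n}$ such that*

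$$|T_n|\,[(p,0,\Phi p)]\ \ge\ D\,|T_n|\,[(p,0,-\Phi p)]\qquad\text{for all }p\in\mathbb R^n.\tag{10}$$

*Proof.* Apply the inverse eigenvalue theorem to

$$-t_n<\dots<-t_1<t_0<t_1<\dots<t_n.$$

We obtain a tridiagonal matrix

$$J=\begin{bmatrix}J_0&b\\b^\top&a\end{bmatrix},\qquad J_0\in\mathbb R^{n\times n}.$$

The eigenvalues of $J$ have absolute values $t_j$ with $j\equiv n\pmod2$. Those of $J_0$ have absolute values $t_j$ with $j$ of the other parity. Let $C\succ0$ be the leading $n\times n$ block of $|J|$.

*Step 1: two subspaces.* For a function $\varphi$, let $\Gamma(\varphi)$ be the leading $n\times n$ block of $\varphi(J)$ minus $\varphi(J_0)$. Then $\Gamma$ is linear, $\Gamma(1)=0$, and $\Gamma(t^2)=bb^\top$. For nonreal $\zeta$, block inversion gives

$$\Gamma\Big(\frac1{t-\zeta}\Big)=\frac{(J_0-\zeta I)^{-1}bb^\top(J_0-\zeta I)^{-1}}{a-\zeta-b^\top(J_0-\zeta I)^{-1}b}=ee^\top$$

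for some $e\in\mathbb C^n$, where the transpose is without conjugation. Taking $\zeta=i\sqrt{c_j}$ and imaginary parts, we find for real $p$ that

$$\Gamma\Big(\frac1{t^2+c_j}\Big)[p]=\frac2{\sqrt{c_j}}\,(p^\top\operatorname{Re}e)(p^\top\operatorname{Im}e).$$

So for each of the functions $t^2$ and $1/(t^2+c_j)$, the quadratic form of $\Gamma$ vanishes on a subspace of codimension at most one.

Now consider $r(t)=t/S(t)$ and $\hat r(t)=D\,t\,S(t)$. As functions of $t^2$, their numerators have degrees $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. In each case the denominator has simple roots and the same degree or one less. By partial fractions, $r$ is a constant plus a linear combination of $\lfloor n/2\rfloor$ of the above functions. For $\hat r$, the number is $\lceil n/2\rceil$. Consequently, the forms $\Gamma(r)$ and $\Gamma(\hat r)$ vanish on subspaces whose dimensions add up to at least $n$.

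*Step 2: generalized eigenvalues.* At $t=\pm t_j$, Theorem 3.2 gives

$$(r(t),\hat r(t))=\begin{cases}(D|t|,\ |t|),&j\text{ even},\\(|t|,\ D|t|),&j\text{ odd}.\end{cases}$$

The matrices $\Gamma(r)$ and $\Gamma(\hat r)$ are therefore, in some order,

$$C-D|J_0|\qquad\text{and}\qquad DC-|J_0|.$$

By Step 1, the quotient $C[p]/|J_0|[p]$ equals $D$ on a subspace of dimension $n_1$ and equals $1/D$ on a subspace of dimension $n_2$, with $n_1+n_2\ge n$.

Choose an invertible $W$ with

$$W^\top|J_0|W=I,\qquad W^\top CW=\operatorname{diag}(\nu_1,\dots,\nu_n).$$

By the Courant–Fischer theorem, at least $n_1$ of the $\nu_i$ are at least $D$, and at least $n_2$ are at most $1/D$. Since $D>1$, every $\nu_i$ is of exactly one of these two kinds. Put $\sigma_i=1$ for the first kind and $\sigma_i=-1$ for the second, and let $\Sigma=\operatorname{diag}(\sigma_i)$.

*Step 3: reflection.* Let $\Pi$ reverse the order of $n$ coordinates, and define

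$$T_n=\begin{bmatrix}J_0&b/\sqrt2&0\\b^\top/\sqrt2&a&b^\top\Pi/\sqrt2\\0&\Pi b/\sqrt2&\Pi J_0\Pi\end{bmatrix}.$$

This matrix is tridiagonal, since only the last entry of $b$ can be nonzero. The isometries

$$V_+(p,\tau)=\big(p/\sqrt2,\ \tau,\ \Pi p/\sqrt2\big),\qquad V_-p=\big(p/\sqrt2,\ 0,\ -\Pi p/\sqrt2\big)$$

have complementary orthogonal ranges. They satisfy $T_nV_+=V_+J$ and $T_nV_-=V_-J_0$. This gives the spectrum of $T_n$ and the identity

$$|T_n|\,[(p,0,\Pi q)]=\tfrac12C[p+q]+\tfrac12|J_0|\,[p-q].$$

Set $\Phi=\Pi W\Sigma W^{-1}$. For $p=W\chi$, we obtain

$$|T_n|\,[(p,0,\Phi p)]=2\sum_{\sigma_i=1}\nu_i\chi_i^2+2\sum_{\sigma_i=-1}\chi_i^2,$$

$$|T_n|\,[(p,0,-\Phi p)]=2\sum_{\sigma_i=1}\chi_i^2+2\sum_{\sigma_i=-1}\nu_i\chi_i^2.$$

Comparing the coefficients of each $\chi_i^2$ proves (10). ∎

### 4.3. The exact worst-case distortion.

We next turn this matrix into an OCP.

**Lemma 4.3.** *For all $n,n_x\ge1$ and $\epsilon\in(0,1)$, there is a normalized problem $\mathrm{QP}(n,\epsilon)$ with gap $\epsilon$, $n_x$ states, one control, and horizon $N=(2n+1)n_x$, whose reduced Hessian is $T=T_n\otimes I_{n_x}$. Let $\mathcal L$ and $\mathcal R$ be the first and the last $n\,n_x$ indices. Then the following hold.*

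(i) *Every structured model with $s$ additional states has $\operatorname{rank}M_{\mathcal{LR}}\le s$.*

(ii) *Every $Y\succ0$ with $\operatorname{rank}Y_{\mathcal{LR}}<n\,n_x$ has $\operatorname{dist}(Y,|T|)\ge D_n(\epsilon)$.*

*Proof.* Use the shift register $x_k=(u_{k-1},\dots,u_{k-n_x})$, where controls with negative indices are zero. Feasible trajectories satisfy

$$\|w\|^2=\sum_{k=0}^{N-1}\omega_ku_k^2,\qquad\omega_k=1+\min(n_x,N-k).$$

Hence $y_k=\sqrt{\omega_k}\,u_k$ are coordinates in an orthonormal null space basis. The matrix $T=T_n\otimes I_{n_x}$ has $T_{ij}=0$ for $|i-j|>n_x$. We may thus set $H_N=0$ and

$$H_k[w_k]=T_{kk}y_k^2+2\sum_{i=1}^{\min(k,n_x)}T_{k,k-i}\,y_ky_{k-i},\qquad k<N.$$

These forms add up to $T[y]$. The norm and the gap follow from Lemma 4.2.

At stage $k_0=(n+1)n_x$, the spaces $\mathcal Y_{k_0}^-$ and $\mathcal Y_{k_0}^+$ consist of the vectors supported on $\mathcal L$ and on $\mathcal R$, respectively. So (i) follows from Lemma 4.1.

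For (ii), choose $q\ne0$ with $Y_{\mathcal{LR}}q=0$, and let $p=(\Phi\otimes I)^{-1}q$. The vectors $y^\pm=(p,0,\pm q)$ satisfy $Y[y^+]=Y[y^-]$. Applying (10) to each of the $n_x$ copies of $T_n$ gives $|T|[y^+]\ge D_n(\epsilon)\,|T|[y^-]$. The Rayleigh quotients $Y[y^\pm]/|T|[y^\pm]$ thus differ by a factor of at least $D_n(\epsilon)$. ∎

We can now state the main result.

**Theorem 4.4** (exact worst-case distortion). *Let $\epsilon\in(0,1)$, $n_x\ge1$, $s\ge0$, and $n=\lfloor s/n_x\rfloor+1$.*

(i) *If the supremum in* (3) *is restricted to QPs with gap $\epsilon$, its value is $D_n(\epsilon)$.*

(ii) *Without this restriction, $\Delta_s^{\rm mir}=D_n(\epsilon)$ if $D_n(\epsilon)\ge\sqrt2$. Otherwise $D_n(\epsilon)\le\Delta_s^{\rm mir}\le2$.*

(iii) *For $d\ge2$, the smallest total number of states $n_x+s$ for which $\Delta^{\rm mir}_s\le d$ is*

$$n_x\left\lceil\frac{\mu(\epsilon)}{\mu(1/d)}\right\rceil.$$

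*Proof.* We have $(n-1)n_x\le s<n\,n_x$. The upper bounds follow from Theorem 3.6, with unused states set to zero. The lower bounds follow from Lemma 4.3, since $f_{\rm mir}(T)=|T|$ for $\mathrm{QP}(n,\epsilon)$.

For $d\ge2$, part (ii) shows that $\Delta_s^{\rm mir}\le d$ if and only if $D_n(\epsilon)\le d$. By Definition 3.1, this means $n\ge\mu(\epsilon)/\mu(1/d)$. ∎

*Remark* 4.5. Letting the number $s_k$ of additional states vary along the horizon saves at most a constant factor on average. Suppose a model of $\mathrm{QP}(n,\epsilon)$ has distortion below $D_n(\epsilon)$, and let $|j|<n\,n_x$. Imposing $|j|$ linear conditions on $p$ places $(p,0,0)$ in $\mathcal Y^-_{k_0+j}$ and $(0,0,(\Phi\otimes I)p)$ in $\mathcal Y^+_{k_0+j}$. Lemma 4.1 and (10) then force $s_{k_0+j}\ge n\,n_x-|j|$. Summing over $j$ gives $\sum_ks_k\ge(n\,n_x)^2\ge Nn\,n_x/3$. Direct sums of copies of $T$ give the same average on arbitrarily long horizons.

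### 4.4. Decrease in the objective.

A model could be far from $|T|$ and still produce good steps. We show that this possibility is limited as well. The full step $-M^{-1}g$ decreases the original objective (1) by

$$\delta_M(g)=g^\top M^{-1}g-\tfrac12g^\top M^{-1}TM^{-1}g.$$

For the mirrored step of a QP with gap $\epsilon$, we have

$$\tfrac12g^\top|T|^{-1}g\le\delta_{|T|}(g)\le\tfrac32g^\top|T|^{-1}g.\tag{11}$$

**Theorem 4.6.** *Let $n=\lfloor s/n_x\rfloor+1$ and $D=D_n(\epsilon)$.*

(i) *For every normalized QP with gap $\epsilon$, some model with $s$ additional states satisfies $\delta_M(g)\ge\delta_{|T|}(g)/(3D)$ for all $g$.*

(ii) *If a model of $\mathrm{QP}(n,\epsilon)$ with $s$ additional states satisfies $\delta_M(g)\ge\delta_{|T|}(g)/L$ for some $L>0$ and all $g$, then $8L+3\ge\sqrt D$.*

*Proof.* Theorem 3.6 gives a model with $T\preceq|T|\preceq M\preceq D|T|$. Hence $\delta_M(g)\ge\frac12g^\top M^{-1}g\ge\frac1{2D}g^\top|T|^{-1}g$, and (i) follows from (11).

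For (ii), let $M'=|T|^{-1/2}M|T|^{-1/2}$ and $\Omega=T|T|^{-1}$, so that $\Omega^2=I$. The assumption and (11) imply

$$M'-\tfrac12\Omega\succeq\frac1{2L}M'^2.\tag{12}$$

The largest eigenvalue $\rho$ of $M'$ thus satisfies $\rho+\frac12\ge\rho^2/(2L)$, whence $\rho\le2L+\frac12$.

Put $Y'=4M'-\Omega$. Then $Y'\preceq(8L+3)I$. We also have $Y'\succ\Omega$ by (12), and $Y'\succ-\Omega$ since $M'\succ0$. It follows that $Y'\succ0$ and $\|Y'^{-1/2}\Omega Y'^{-1/2}\|_2\le1$. Therefore

$$Y'\succeq\Omega Y'^{-1}\Omega\succeq(8L+3)^{-1}I.$$

So $Y=4M-T$ is positive definite and $\operatorname{dist}(Y,|T|)\le(8L+3)^2$. Since $T_{\mathcal{LR}}=0$, Lemma 4.3(i) gives $\operatorname{rank}Y_{\mathcal{LR}}\le s$. Lemma 4.3(ii) completes the proof. ∎

By (5), guaranteeing the fraction $1/L$ on all these QPs requires $n\ge\log(1/\epsilon)/(2\log(16L+6))$.

### 4.5. A tutorial example.

The case $s=0$ can be checked by hand. Take the scalar system $x_{k+1}=u_k$ with $N=3$ and $w^\top Hw=2\sqrt2\sum_{k=0}^2x_ku_k$. In the coordinates $y=\sqrt2\,u$,

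$$T=\frac1{\sqrt2}\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},$$

with eigenvalues $-1,0,1$. The vector $(1,0,-1)$ spans the kernel, and $(1,0,1)$ is orthogonal to it. The mirrored Hessian assigns them the values $2\epsilon$ and $2$.

No stage contains both $u_0$ and $u_2$. Every choice of stage costs therefore assigns the same value to the two vectors. The distortion is at least $1/\epsilon$, which is what $M=I$ achieves.

With one additional state, Lemma 3.5 realizes $M=T^2+\epsilon I$. In this example its distortion is $1+\epsilon$.

## 5. Dealing with the projected Hessian.

Projection requires the model to be almost flat on the entire negative eigenspace. This takes more states than mirroring.

**Theorem 5.1.** *Let $\epsilon\in(0,1)$, $s\ge0$, and $n=\lfloor s/n_x\rfloor+1$. Then*

$$\frac1{4\epsilon}\,e^{-2\pi\sqrt{6n+12}}\ \le\ \Delta_s^{\rm proj}\ \le\ 2+\frac{16}\epsilon\,e^{-\pi\sqrt{n/2}}.$$

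*Proof.* We begin with the upper bound. Let $a=4e^{-\pi\sqrt{n/2}}<\frac12$. Take $r$ from Lemma 3.3 with $a$ in place of $\epsilon$, and let $D=D_n(a)$. By (4) and (6), $(D-1)/(D+1)<a$. Hence $D\le3$ and $D-1\le4a$, and (8) gives $\big|r(t)-|t|\big|\le4a$ on $[-1,1]$. The function

$$\varphi(t)=\tfrac12\big(t+r(t)\big)+2a+\epsilon$$

therefore satisfies

$$f_{\rm proj}(t)\le\varphi(t)\le\max(t,0)+\epsilon+4a\le(2+4a/\epsilon)f_{\rm proj}(t).$$

Lemma 3.5 realizes $\varphi(T)$ with $(n-1)n_x$ additional states.

For the lower bound, we turn a rough approximation of $f_{\rm proj}(T)$ into an accurate approximation of $|T|$. Put

$$m=2n+4,\qquad\ell=\pi\sqrt{m/3},\qquad a=e^{-\ell}.$$

Consider $\mathrm{QP}(m,a)$ and a model with $s$ additional states and distortion $d$ relative to $F=f_{\rm proj}(T)$. After scaling, $F\preceq M\preceq dF$. Define

$$\tau=\sqrt{a\epsilon d},\qquad\eta=\sqrt{\epsilon d/a},\qquad X=(I+M/\tau)^{-1}.$$

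Inversion reverses the semidefinite order, so

$$(I+dF/\tau)^{-1}\preceq X\preceq(I+F/\tau)^{-1}.$$

Let $P$ be the orthogonal projector onto the negative eigenspace of $T$. The matrix $F$ equals $\epsilon I$ on this space and is at least $aI$ on its complement. Since $d\epsilon/\tau=\tau/a=\eta$, we get $P-\eta I\preceq X\preceq P+\eta I$.

Now let $Y=T-TX-XT$. Because $|T|=T-TP-PT$, we have $\|Y-|T|\|_2\le2\eta$. With $\vartheta=2\eta/a$, this gives

$$(1-\vartheta)|T|\preceq Y\preceq(1+\vartheta)|T|.\tag{13}$$

Partition all matrices into two blocks, with block 1 indexed by $\mathcal L$. Then $\operatorname{rank}T_{12}\le n_x$, and Lemma 4.3(i) gives $\operatorname{rank}M_{12}\le s+n_x$. The identity $X_{12}=-(\tau I+M_{11})^{-1}M_{12}X_{22}$ gives the same bound for $X_{12}$. From

$$Y_{12}=T_{12}(I-X_{22})-X_{11}T_{12}-T_{11}X_{12}-X_{12}T_{22},$$

we conclude that $\operatorname{rank}Y_{\mathcal{LR}}\le2s+4n_x<m\,n_x$.

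If $\vartheta<1$, then (13) and Lemma 4.3(ii) imply $(1+\vartheta)/(1-\vartheta)\ge D_m(a)$. By (6) and $\mu(a)>\ell$, it follows that

$$\vartheta\ge\frac{D_m(a)-1}{D_m(a)+1}\ge e^{-\pi^2m/(2\ell)}.$$

This is also true if $\vartheta\ge1$. Since $\vartheta^2=4\epsilon d/a^3$, we arrive at

$$4\epsilon d\ge e^{-3\ell-\pi^2m/\ell}=e^{-2\pi\sqrt{3m}}.\qquad∎$$

For fixed $d>2$, the smallest $n$ with $\Delta_s^{\rm proj}\le d$ is thus of order $\log^2(1/\epsilon)$ as $\epsilon\to0$. If $n=o(\log^2(1/\epsilon))$, the distortion remains $\epsilon^{-1+o(1)}$.

*Remark* 5.2. Condensing codes usually take the controls as coordinates, in place of an orthonormal basis $Z$. Theorems 4.4(ii)–(iii) and 5.1 also hold for the resulting Hessian $T_u$, normalized by $\|T_u\|_2\le1$. For the lower bounds, put $y_k=u_k$ in Lemma 4.3. For the upper bounds, rescale the states by a factor tending to zero. Then $\|w\|^2=u^\top Eu$, with $E\succeq I$ and $E\to I$. The rescaled QP is normalized, and its target in control coordinates is $E^{1/2}f(E^{-1/2}T_uE^{-1/2})E^{1/2}$. This converges to $f(T_u)$, so the infimum in (3) obeys the same bounds.

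## 6. Numerical illustration.

Table 1 evaluates Definition 3.1. The value $\epsilon=10^{-4}$ is the one used in the experiments of [13], although here it is relative to the norm of the reduced Hessian. All entries exceed $\sqrt2$, so up to rounding they are the exact values of $\Delta_s^{\rm mir}$.

**Table 1.** *Best worst-case distortion for mirroring.*

| Total number of states | $n_x$ | $2n_x$ | $3n_x$ | $4n_x$ | $5n_x$ | $6n_x$ |
|---|---|---|---|---|---|---|
| $\epsilon=10^{-4}$ | $10^4$ | 50.0 | 8.58 | 3.61 | 2.20 | 1.64 |
| $\epsilon=10^{-8}$ | $10^8$ | 5000 | 184 | 35.4 | 13.2 | 6.82 |

The first $n_x$ additional states give the largest gain. By Theorem 4.4(iii), guaranteeing distortion 2 takes exactly $6n_x$ states for $\epsilon=10^{-4}$ and exactly $10n_x$ states for $\epsilon=10^{-8}$.

## 7. Conclusions.

For positive definite reduced Hessians, the convexification of [13] preserves the OCP structure without any loss. We showed that this does not extend to the indefinite case. With the original states, no regularization has a better worst-case distortion from the mirrored Hessian than the identity matrix. Additional states remove the obstruction at the rate given in Theorem 4.4, and Algorithm 1 attains this rate with an effort linear in the horizon length.

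Two gaps remain. The constants in the exponents of Theorem 5.1 do not match, and Theorem 4.6 locates the loss in objective decrease only between the orders $\sqrt{D_n}$ and $D_n$. The behavior of Algorithm 1 in finite precision and inside an SQP method has not been tested.
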